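# Semidefinite Transfer Maps for the Generalized Stable Set Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $B$ be a closed (simple and transitive) bidirected graph with underlying undirected graph $G$. We show that the feasible region of the semidefinite relaxation of the generalized stable set problem on $B$ is mapped onto the feasible region for $G$ by a bijection that preserves volume, rank and determinant. The two regions need not be affinely isomorphic. A second bijection of this kind maps the feasible region for the complement $\overline G$ onto a normalized family of the convex quadratic inequalities by which Fujie and Tamura described the relaxation. It follows that the least volume of an ellipsoid passing through all solutions of $B$ depends only on $G$, and that its product with the same quantity for $\overline G$ depends only on the number of vertices. We also describe the relaxation by orthonormal representations of $G$, extend the antiblocker theorem of Grötschel, Lovász and Schrijver to closed bidirected graphs, and characterize the perfect ones by their bounded affine functions.

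## 1 Introduction

The generalized stable set problem asks for a vector $x\in\{0,1\}^V$ of maximum weight subject to

$$
x_i+x_j\le 1\ \ ((i,j)\in E),\qquad x_i\le x_j\ \ ((i,j)\in A),\qquad x_i+x_j\ge 1\ \ ((i,j)\in D). \tag{1}
$$

The constraints form a bidirected graph $B=(V;E,A,D)$. Following Johnson and Padberg [16], we assume that $B$ is closed (see Section 2.1). Forgetting the types of the edges gives the underlying graph $G$.

Grötschel, Lovász and Schrijver [11] introduced the relaxation $\mathrm{TH}(G)$ of the stable set polytope and proved that its antiblocker is $\mathrm{TH}(\overline G)$. Lovász and Schrijver [17] expressed it as a projection of a spectrahedron $\mathcal Y(G)$. Fujie and Tamura [10] extended this construction to a spectrahedron $\mathcal Y(B)$ with projection $\mathrm{GTH}(B)$. They described $\mathrm{GTH}(B)$ by convex quadratic inequalities and showed that it is a polytope exactly when $B$ is perfect. They also noted that $B$ has no obvious complement, and that they had found no analogue of the linear description of $\mathrm{TH}(G)$ by orthonormal representations.

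Since $B$ is perfect if and only if $G$ is [12, 15, 19], the underlying graph decides whether $\mathrm{GTH}(B)$ is a polytope. We ask what else it determines about the relaxation, and obtain the following answers for every closed $B$.

**(a)** An explicit bijection $\mathcal Y(B)\to\mathcal Y(G)$ preserves volume, rank and determinant. It performs Gram–Schmidt orthogonalization along a partial order.

**(b)** The convex quadratic inequalities of [10], once normalized, form a spectrahedron $\mathcal Z(B)$. An explicit bijection $\mathcal Y(\overline G)\to\mathcal Z(B)$, built from orthogonal reflections, preserves the same three quantities.

**(c)** The least volume $\varepsilon(B)$ of an ellipsoid whose boundary contains all solutions of (1) equals $\varepsilon(G)$. Moreover, $\varepsilon(G)\,\varepsilon(\overline G)$ is a constant depending only on $|V|$.

**(d)** The volume of the projection $\mathrm{GTH}(B)$ is not determined by $G$. It lies between $1$ and $(1+\ln|V|)^{|V|}$ times the volume of $\mathrm{TH}(G)$.

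By (b), the set $\mathcal Z(B)$ can play the part of the missing complement. We use it to give a linear description of $\mathrm{GTH}(B)$ and an antiblocker theorem.

The model for (a) is Stanley's transfer map [20]. If $E=D=\emptyset$, then $B$ is a poset, and $\mathrm{GTH}(B)$ and $\mathrm{TH}(G)$ are its order and chain polytopes. Stanley gave a piecewise linear, volume-preserving bijection between them. His map has been extended to other polyhedra [5, 18] and lifted to a birational map [9], with one variable for each element of the poset. Our maps act on positive semidefinite matrices. To our knowledge, (a) and (b) are new even for posets.

For undirected graphs, de Carli Silva and Tunçel studied the vertices of $\mathcal Y(G)$ [3] and extended the antiblocker theorem to a large class of down-monotone bodies [4]. Coutinho's theta body of a signed graph [6] is also down-monotone, and concerns balanced subgraphs. These theories do not cover $\mathrm{GTH}(B)$, which in general is not down-monotone. The product formula in (c) rests on standard duality for determinant maximization [21]. It is analogous to the entropy splitting of [7], and we have not seen it stated.

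Section 2 defines the two spectrahedra. Section 3 states the results, Section 4 proves them, and Section 5 closes with some remarks.

## 2 Preliminaries

### 2.1 Closed Bidirected Graphs

Let $V=\{1,\dots,n\}$ with $n\ge1$. An edge of $E$ has the sign $+$ at both ends, and an edge of $D$ has $-$ at both ends. An edge $(i,j)\in A$ has $+$ at $i$ and $-$ at $j$. We call $B$ *closed* if it has no loops or parallel edges and satisfies the following transitivity condition: whenever edges $ij$ and $jk$ have opposite signs at $j$, there is an edge $ik$ with the sign of $ij$ at $i$ and the sign of $jk$ at $k$. An undirected graph is the case $A=D=\emptyset$. The words *adjacent*, *clique* and *stable set* always refer to the underlying graph $G$.

A *solution* is a 0-1 vector satisfying (1), and we identify it with its support. The convex hull of the solutions is $\mathrm{GSTAB}(B)$. It is full-dimensional when $B$ is closed [16].

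*Switching* at $S\subseteq V$ (called reflection in [10]) substitutes $1-x_i$ for $x_i$ for every $i\in S$. It preserves closedness and the graph $G$. After switching at a solution, $0$ is a solution, and hence $D=\emptyset$. Write $i\prec j$ for $(i,j)\in A$. Transitivity makes $\prec$ a strict partial order and gives

$$
i\preceq k,\quad j\preceq l,\quad kl\in E\quad\Longrightarrow\quad i\ne j\ \text{ and }\ ij\in E. \tag{2}
$$

We say that a closed $B$ is in *normal form* if $D=\emptyset$ and $i\prec j$ implies $i<j$. Switching and renumbering bring every closed $B$ into this form.

In normal form, the solutions are the upward closed sets that contain no edge of $E$. Put $U(I)=\{k\mid k\succ i\text{ for some }i\in I\}$ and $U(i)=U(\{i\})$. We use two facts.

**(S1)** If $I$ is stable, then $U(I)\cap I=\emptyset$, and $U(I)\cup I'$ is a solution for every $I'\subseteq I$. This follows from (2).

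**(S2)** If $j\notin S$ and both $S$ and $S\cup\{j\}$ are solutions, then $U(j)\subseteq S$, and no $k\in S\setminus U(j)$ is adjacent to $j$. Indeed, $k\prec j$ would force $j\in S$, and $kj\in E$ is excluded in a solution.

### 2.2 Two Spectrahedra

Matrices of order $n+1$ are symmetric and indexed by $\{0\}\cup V$, and $P\bullet Y=\operatorname{tr}(PY)$. Put $\hat x=(1,x)$. For a polynomial $g$ of degree at most two, define the matrix $[g]$ by $g(x)=\hat x^T[g]\hat x$.

Let $h_{ii}=x_i(x_i-1)$. For an edge $(i,j)$ of $E$, $A$ or $D$, let $h_{ij}$ be, respectively,

$$
x_ix_j,\qquad x_i(x_j-1),\qquad (x_i-1)(x_j-1).
$$

Let $\mathcal L(B)$ be the affine space of matrices $Y$ with $Y_{00}=1$ that are orthogonal to all the $[h_{ii}]$ and $[h_{ij}]$. Then

$$
\mathcal Y(B)=\{Y\in\mathcal L(B)\mid Y\succeq O\},\qquad \mathrm{GTH}(B)=\{(Y_{01},\dots,Y_{0n})\mid Y\in\mathcal Y(B)\},
$$

and $\mathrm{TH}(G)=\mathrm{GTH}(G)$. As coordinates on $\mathcal L(B)$ we take the $Y_{0i}$, and the $Y_{ij}$ for nonadjacent $i<j$ in $V$.

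Let $\mathcal M$ be the space of symmetric $n\times n$ matrices $M$ with $M_{ij}=0$ for distinct nonadjacent $i,j$. For $M\in\mathcal M$ put

$$
f_M=\sum_{i\in V}M_{ii}h_{ii}+2\sum_{(i,j)\in E\cup A\cup D}M_{ij}h_{ij}.
$$

This polynomial has quadratic part $x^TMx$ and vanishes at every solution.

**Theorem 2.1** ([10, Proposition 3.6 and Corollary 3.5]) *Let $B$ be closed. Then*
$$\mathrm{GTH}(B)=\{x\mid f_M(x)\le0\text{ for all }M\in\mathcal M\text{ with }M\succeq O\}.$$
*Moreover, $B$ is perfect if and only if $\mathrm{GTH}(B)=\mathrm{GSTAB}(B)$.* ■

Let $J=\mathrm{diag}(1,-2,\dots,-2)$, and define

$$
Z(M)=J^{-1}[1+4f_M]J^{-1},\qquad \mathcal Z(B)=\{Z(M)\mid M\in\mathcal M,\ Z(M)\succeq O\}.
$$

The block of $Z(M)$ indexed by $V$ is $M$, and we take the free entries of $M$ as coordinates. The condition $Z(M)\succeq O$ says that $f_M\ge-1/4$ on $\mathbb R^V$. Every positive definite $M\in\mathcal M$ has a positive multiple that satisfies it. For an undirected graph, $Z(M)_{00}=1$ and $Z(M)_{0i}=M_{ii}$, so

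$$
\mathcal Z(G)=\mathcal Y(\overline G). \tag{3}
$$

By the definition of $\mathcal L(B)$,

$$
P\bullet Y=\lambda\ \text{ for all }Y\in\mathcal L(B)\iff P=[\lambda+4f_M]\ \text{ for some }M\in\mathcal M. \tag{4}
$$

For closed $B$, both spectrahedra contain positive definite matrices: take the average of $\hat x\hat x^T$ over the solutions, and $Z(tI)$ for small $t>0$. Their interiors therefore consist of their positive definite members. Both are compact, since $JZJ\bullet Y=1$ for $Y\in\mathcal Y(B)$ and $Z\in\mathcal Z(B)$.

**Definition 2.2** A *transfer* between two such spectrahedra is a bijection that preserves rank and determinant, and that restricts to a birational diffeomorphism of the interiors with Jacobian determinant $\pm1$.

A transfer preserves volume, because the boundaries have measure zero. We do not require continuity on the boundary.

**Lemma 2.3** *Switching induces transfers between the sets $\mathcal Y$, and between the sets $\mathcal Z$, of two closed bidirected graphs. The latter preserves the diagonal and the determinant of $M$.*

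**Proof :** Switching acts on $\hat x$ by a triangular matrix $R$ with diagonal entries $\pm1$. It fixes each $h_{ii}$, and carries each $h_{ij}$ to plus or minus the polynomial of the switched edge. Hence $Y\mapsto RYR^T$ is a bijection of the sets $\mathcal Y$. It sends $Y_{0i}$ to $Y_{0i}$ or $1-Y_{0i}$, and sends $Y_{ij}$ to $\pm Y_{ij}$ plus an affine function of the zeroth row.

Likewise, $f_M$ becomes $f_{\Delta M\Delta}$, where $\Delta$ is the block of $R$ indexed by $V$. This is a diagonal sign matrix, and $Z(M)$ undergoes a congruence of determinant $\pm1$. ■

### 2.3 Gram Vectors

Suppose that $D=\emptyset$. The Gram matrix of vectors $v_0,\dots,v_n$ belongs to $\mathcal Y(B)$ if and only if

$$
\|v_0\|=1,\qquad \langle v_i,v_0-v_j\rangle=0\ \ (i=j\text{ or }(i,j)\in A),\qquad \langle v_i,v_j\rangle=0\ \ (ij\in E). \tag{5}
$$

For $B$ in normal form, the Gram matrix of $m_0,\dots,m_n$ belongs to $\mathcal Z(B)$ if and only if $\|m_0\|=1$, the vectors $m_i,m_j$ are orthogonal for distinct nonadjacent $i,j\in V$, and

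$$
\Big\langle m_i,\ m_0-m_i-2\sum_{j\succ i}m_j\Big\rangle=0\qquad(i\in V). \tag{6}
$$

In that case

$$
1+4f_M(x)=\Big\|m_0-2\sum_{i\in V}x_im_i\Big\|^2. \tag{7}
$$

For $q\ne0$, let $H(q)$ be the reflection in the hyperplane $q^\perp$, and let $H(0)=I$.

## 3 Results

Throughout this section, $B$ is a closed bidirected graph on $n$ vertices with underlying graph $G$. The first two theorems are our main results.

**Theorem 3.1** *There is a transfer $\Phi:\mathcal Y(B)\to\mathcal Y(G)$. In normal form, it sends the Gram matrix of $v_0,\dots,v_n$ to that of*

$$
r_0=v_0,\qquad r_i=v_i-\pi_iv_0\quad(i\in V), \tag{8}
$$

*where $\pi_i$ is the orthogonal projection onto $\operatorname{span}\{v_j\mid j\prec i\}$.*

On matrices of rank one, $\Phi$ sends a solution to the set of its minimal elements, as Stanley's map does.

**Theorem 3.2** *There is a transfer $\Psi:\mathcal Y(\overline G)\to\mathcal Z(B)$ that also preserves the diagonal and the determinant of the block indexed by $V$. In normal form, it sends the Gram matrix of $q_0,\dots,q_n$ to that of*

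$$
m_0=q_0,\qquad m_i=H(q_{j_1})H(q_{j_2})\cdots H(q_{j_s})\,q_i\quad(i\in V), \tag{9}
$$

*where $j_1>j_2>\dots>j_s$ are the elements of $U(i)$.*

Products of this shape are familiar from the roots attached to reduced words in Coxeter groups [1]. Theorems 3.1 and 3.2 are proved in Sections 4.1 and 4.2. They have the following immediate consequence.

**Corollary 3.3** *We have $\operatorname{vol}\mathcal Y(B)=\operatorname{vol}\mathcal Y(G)$ and $\operatorname{vol}\mathcal Z(B)=\operatorname{vol}\mathcal Y(\overline G)$. In each pair, the determinant of a uniformly random member has the same distribution. Moreover,*
$$\mathrm{TH}(\overline G)=\{\operatorname{diag}M\mid M\in\mathcal M,\ f_M\ge-1/4\text{ on }\mathbb R^V\}.\qquad■$$

In general, no affine bijection can replace $\Phi$. We use the poset that obstructs unimodular equivalence of order and chain polytopes [14].

**Example 3.4** Let $B$ be the poset $1,2\prec3\prec4,5$. By (5), the triple $(v_3,v_1,v_2)$ is orthogonal to the triple $(v_0-v_3,v_0-v_4,v_0-v_5)$. Hence $\det Y$ is the product of two cubics of the form

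$$
\det\begin{pmatrix}t&a&b\\a&a&z\\b&z&b\end{pmatrix}=t(ab-z^2)+ab(2z-a-b).
$$

This cubic is irreducible, being linear in $t$ with coprime coefficients. Thus $\det Y$ has no linear factor, and $\mathcal Y(B)$ has no facet. In $G$, the vertex 3 is adjacent to all the others, so $Y_{03}=0$ defines a facet of $\mathcal Y(G)$, namely a copy of $\mathcal Y(G-3)$.

Call an ellipsoid *circumscribed* for $B$ if its boundary contains every solution. Let $\varepsilon(B)$ be the least volume of such an ellipsoid. Let $\kappa_n$ be the volume of the unit ball of $\mathbb R^n$, and put $\delta(G)=\max\{\det Y\mid Y\in\mathcal Y(G)\}$.

**Theorem 3.5** *There is a bijection between the circumscribed ellipsoids for $B$ and those for $G$ under which corresponding ellipsoids have equal volume. The least volume is attained, and*
$$\varepsilon(B)=\varepsilon(G)=\kappa_nn^{n/2}\sqrt{\delta(G)}.$$
*If $B'$ is a closed bidirected graph with underlying graph $\overline G$, then*

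$$
\varepsilon(B)\,\varepsilon(B')=\kappa_n^2\left(\frac n2\right)^{n}(n+1)^{-(n+1)/2}.
$$

In particular, the order and chain polytopes of a poset have smallest circumscribed ellipsoids of equal volume. If $G$ is self-complementary, the theorem gives $\varepsilon(B)$ in closed form. The proof is in Section 4.3.

An *orthonormal representation* of $G$ consists of unit vectors $u_0,\dots,u_n$ in a Euclidean space, with $\langle u_i,u_j\rangle=0$ for distinct nonadjacent $i,j\in V$. In normal form, put $\tilde u_i=H(u_{j_1})\cdots H(u_{j_s})u_i$, with the indices as in (9).

**Theorem 3.6** *Let $B$ be in normal form. Then $x\in\mathrm{GTH}(B)$ if and only if*

$$
2\sum_{i\in V}\langle u_0,u_i\rangle\langle c,\tilde u_i\rangle\,x_i\le1+\langle c,u_0\rangle \tag{10}
$$

*for every orthonormal representation of $G$ and every unit vector $c$ in the same space.*

For $A=\emptyset$ and $c=u_0$, this is the inequality $\sum_i\langle u_0,u_i\rangle^2x_i\le1$ of [11].

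**Theorem 3.7** *An affine function $g$ satisfies $|g|\le1$ on $\mathrm{GTH}(B)$ if and only if $g^2\le1+4f_M$ on $\mathbb R^V$ for some $M\in\mathcal M$. Equivalently, the polar of $\operatorname{conv}\{\pm\hat x\mid x\in\mathrm{GTH}(B)\}$ is*
$$\{\gamma\mid \gamma\gamma^T\preceq JZJ\text{ for some }Z\in\mathcal Z(B)\}.$$

Thus every slab containing $\mathrm{GTH}(B)$ contains one of the convex sets $\{f_M\le0\}$ that define it. This extends the antiblocker theorem. Indeed, take $B=G$ and $g=1-2w^Tx$ with $w\ge0$. The condition becomes $\hat w\hat w^T\preceq Z$ for some $Z\in\mathcal Y(\overline G)$. Since $Z_{00}=1$, this holds exactly when the zeroth row of $Z$ is $\hat w$.

For $B$ in normal form and a possibly empty clique $C$, put

$$
p_C(x)=\sum_{i\in C}(-1)^{|C\cap U(i)|}x_i .
$$

These alternating sums occur in the analysis of facets in [10, Claim 4.8].

**Corollary 3.8** *Let $B$ be in normal form. Then $B$ is perfect if and only if every affine function with values in $[0,1]$ at all solutions is a convex combination of the functions $p_C$ and $1-p_C$.*

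For undirected graphs this is known from Hansen [13] and [5]. For posets it is known from Dobbertin's work on Geissinger's valuation polytope [8] and from [5]. Theorems 3.6 and 3.7 and Corollary 3.8 are proved in Section 4.4.

Our last theorem, proved in Section 4.5, concerns the projections.

**Theorem 3.9** *We have*
$$\operatorname{vol}\mathrm{TH}(G)\le\operatorname{vol}\mathrm{GTH}(B)\le(1+\ln n)^n\operatorname{vol}\mathrm{TH}(G).$$
*The first inequality is strict for a closed bidirected graph on seven vertices.*

## 4 Proofs

By Lemma 2.3, we assume throughout that $B$ is in normal form. Formulas (8) and (9) commute with isometries, so they define maps of Gram matrices.

### 4.1 Proof of Theorem 3.1

First apply (8) to an arbitrary tuple of vectors. The difference $r_i-v_i$ lies in the span of the $v_j$ with $j\prec i$. Hence the $r_j$ and the $v_j$ have the same span over every downward closed subset of $V$. In particular, $\pi_i$ is also the projection onto $\operatorname{span}\{r_j\mid j\prec i\}$. So (8) is a bijection on tuples, with inverse $v_i=r_i+\pi_ir_0$. The two tuples differ by a unitriangular matrix, and their Gram matrices therefore have the same rank and determinant.

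Put

$$
K_i=\operatorname{span}\{v_j\mid j\preceq i\}=\operatorname{span}\{r_j\mid j\preceq i\}.
$$

Suppose that $v$ satisfies (5) for $B$. Then $v_0-v_i\perp K_i$, and $K_i\perp K_j$ for $ij\in E$ by (2). It follows that $\pi_iv_0=\pi_iv_i$, so $r_i=v_i-\pi_iv_i$ is orthogonal to $K_j$ for every $j\prec i$. Since $r_j\in K_j$ for all $j$, we obtain $r_i\perp r_j$ for every edge $ij$ of $G$. Also,

$$
\langle r_i,r_0-r_i\rangle=\langle r_i,v_0-v_i\rangle+\langle r_i,\pi_iv_0\rangle=0 .
$$

Thus $r$ satisfies (5) for $G$.

Conversely, suppose that $r$ satisfies (5) for $G$. Then $r_i$ is the projection of $r_0$ onto $\mathbb Rr_i$, and it is orthogonal to every $r_j$ with $j\prec i$. Hence $v_i=r_i+\pi_ir_0$ is the projection of $v_0$ onto $K_i$. We have $K_i\subseteq K_j$ for $i\preceq j$, and $K_i\perp K_j$ for $ij\in E$ by (2). These relations give (5) for $B$. So $\Phi$ is a bijection from $\mathcal Y(B)$ onto $\mathcal Y(G)$.

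Now let $Y$ be positive definite and put $Y'=\Phi(Y)$. Write $\pi_iv_0=\sum_{k\prec i}c_{ik}v_k$. The coefficients solve a linear system whose matrix is a principal submatrix of $Y$. So they are rational functions of $Y$ without poles in the interior. The same argument applies to the inverse map.

It remains to compute the Jacobian. Let the block $\xi_i$ of coordinates consist of $Y_{0i}$ and those $Y_{ij}$ for which $j<i$ is nonadjacent to $i$. The blocks $\xi_1,\dots,\xi_i$ determine the Gram matrix of $v_0,\dots,v_i$, and hence that of $r_0,\dots,r_i$. The coordinates of $Y'$ in the $i$th block are

$$
Y'_{0i}=Y_{0i}-\|\pi_iv_0\|^2,\qquad
Y'_{ij}=Y_{ij}-\sum_{k\prec j}c_{jk}Y_{ik}-\langle\pi_iv_0,r_j\rangle .
$$

The quantities $\|\pi_iv_0\|^2$, $c_{jk}$ and $\langle\pi_iv_0,r_j\rangle$ depend only on earlier blocks. Each $Y_{ik}$ in the sum has $k<j<i$. It equals $0$ if $ik\in E$, equals the earlier coordinate $Y_{0k}$ if $k\prec i$, and otherwise is a coordinate of $\xi_i$ with smaller second index. The Jacobian matrix is therefore unitriangular. ■

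### 4.2 Proof of Theorem 3.2

Let $q_0,\dots,q_n$ be arbitrary vectors. For $S\subseteq V$, let $T_S$ be the product of the $H(q_k)$ over $k\in S$, with indices decreasing from left to right. Write $T_i=T_{U(i)}$, so that $m_i=T_iq_i$.

The $q_i$ can be recovered from the $m_i$ in decreasing order of $i$, so (9) is a bijection on tuples. Furthermore,

$$
\|m_i\|=\|q_i\|,\qquad m_i-q_i\in\operatorname{span}\{q_j\mid j\succ i\}. \tag{11}
$$

Hence the Gram matrices have the same rank and determinant, and their blocks indexed by $V$ have the same diagonal and determinant.

Put $V_i=\{i+1,\dots,n\}$. We say that a tuple is *orthogonal on* $V_i$ if its members at any two distinct nonadjacent indices in $V_i$ are orthogonal.

**Claim 4.1** *Suppose that $q$ is orthogonal on $V_i$, and let $S\subseteq V_i$ be a solution.*

(i) *If $S'\subseteq S$ is upward closed, then $T_S=T_{S'}T_{S\setminus S'}$.*

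(ii) *If $j\in V_i\setminus S$ and $S\cup\{j\}$ is a solution, then $T_Sq_j=m_j$.*

**Proof :** For (i), it suffices to commute $H(q_k)$ with $H(q_l)$ whenever $k\in S\setminus S'$, $l\in S'$ and $k>l$. The numbering excludes $k\prec l$. Upward closedness of $S'$ excludes $l\prec k$, and $kl\notin E$ because $S$ is a solution. So $q_k\perp q_l$, and the reflections commute.

For (ii), apply (i) with $S'=U(j)$. By (S2), every factor of $T_{S\setminus U(j)}$ fixes $q_j$. ■

**Claim 4.2** *Let $i\in V$, and suppose that $q$ is orthogonal on $V_i$. If $j>i$ is nonadjacent to $i$, then for every vector $p$,*

$$
\langle T_ip,m_j\rangle=\langle p,q_j\rangle+\sum_kc_{jk}\langle p,q_k\rangle. \tag{12}
$$

*Here $k$ ranges over the indices larger than $j$ that are nonadjacent to $i$, and the $c_{jk}$ do not depend on $p$.*

**Proof :** Let $S=U(\{i,j\})\subseteq V_i$. By (S1), the sets $S$, $S\cup\{i\}$ and $S\cup\{j\}$ are solutions. Claim 4.1 gives $m_j=T_Sq_j=T_iT_{S\setminus U(i)}q_j$, and hence
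$$\langle T_ip,m_j\rangle=\langle p,T_{S\setminus U(i)}q_j\rangle.$$
Every $k\in S\setminus U(i)$ lies in $U(j)$, so $k>j$. By (S2), such a $k$ is nonadjacent to $i$. Expanding the reflections gives (12). ■

With $p=q_i$, the equations (12) form a unitriangular system. They show that $m_i$ is orthogonal to all $m_j$ with $j>i$ nonadjacent to $i$ if and only if the same holds for the $q$'s. By downward induction on $i$, the tuple $m$ is orthogonal on $V$ if and only if $q$ is.

**Claim 4.3** *Suppose that $q$ is orthogonal on $V$. Then (6) holds for all $i\in V$ if and only if $\langle q_i,q_0-q_i\rangle=0$ for all $i\in V$.*

**Proof :** We use downward induction on $i$. Assume that $\langle q_j,q_0-q_j\rangle=0$ for all $j>i$. This means that $H(q_j)q_0=q_0-2q_j$.

Let $S\subseteq V_i$ be a nonempty solution, and let $j$ be its smallest index. Then $S\setminus\{j\}$ is a solution, and Claim 4.1(ii) gives

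$$
T_Sq_0=T_{S\setminus\{j\}}(q_0-2q_j)=T_{S\setminus\{j\}}q_0-2m_j .
$$

Consequently $T_Sq_0=m_0-2\sum_{j\in S}m_j$ for every solution $S\subseteq V_i$. Taking $S=U(i)$, we find that the left side of (6) equals

$$
\langle T_iq_i,\ T_iq_0-T_iq_i\rangle=\langle q_i,q_0-q_i\rangle .
$$

The two conditions at $i$ are therefore equivalent. ■

By Section 2.3, we have shown that $\Psi$ is a bijection from $\mathcal Y(\overline G)$ onto $\mathcal Z(B)$. Since $H(q)v=v-2\langle q,v\rangle q/\|q\|^2$ for $q\ne0$, both $\Psi$ and its inverse are rational without poles in the interiors.

To compute the Jacobian, let $Q$ and $M$ be the Gram matrices of $q_1,\dots,q_n$ and $m_1,\dots,m_n$, at an interior point. Let the block $\eta_i$ consist of $Q_{ii}$ and those $Q_{ij}$ for which $j>i$ is adjacent to $i$ in $G$. The $i$th block of coordinates of $M$ depends only on $\eta_i,\dots,\eta_n$. So it suffices to fix $q_{i+1},\dots,q_n$ and show that the resulting map on the $i$th block has Jacobian determinant $\pm1$. We already know that $M_{ii}=Q_{ii}$.

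By (11), the tuples $(q_j)_{j>i}$ and $(m_j)_{j>i}$ are bases of the same space $W$, related by a unitriangular matrix. The isometry $T_i$ preserves $W$ and fixes $W^\perp$ pointwise. Hence the linear map

$$
\Lambda:\ \big(\langle p,q_j\rangle\big)_{j>i}\longmapsto\big(\langle T_ip,m_j\rangle\big)_{j>i}\qquad(p\in W)
$$

has determinant $\pm1$. Taking for $p$ the projection of $q_i$ onto $W$, we see that $\Lambda$ sends $(Q_{ij})_{j>i}$ to $(M_{ij})_{j>i}$.

Split the indices $j>i$ into neighbors and non-neighbors of $i$. By Claim 4.2, $\Lambda$ is block triangular for this splitting, and its block on the non-neighbors is unitriangular. Its block on the neighbors therefore has determinant $\pm1$. Since $Q_{ij}=0$ at the non-neighbors, this block is the required Jacobian matrix. ■

### 4.3 Proof of Theorem 3.5

**Lemma 4.4** *Every polynomial of degree at most two that vanishes at all solutions equals $f_M$ for some $M\in\mathcal M$.*

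**Proof :** Let $g$ be such a polynomial, with quadratic part $x^TMx$. For distinct nonadjacent $i,j$, (S1) gives four solutions $U(\{i,j\})\cup I'$ with $I'\subseteq\{i,j\}$. The mixed second difference of $g$ at these points is $2M_{ij}$, so $M\in\mathcal M$. Then $g-f_M$ is affine and vanishes on the full-dimensional set $\mathrm{GSTAB}(B)$. ■

The circumscribed ellipsoids are thus the sets $\mathcal E_M=\{f_M\le0\}$ with $M\in\mathcal M$ positive definite. The ellipsoid determines $M$ up to a positive factor. Put $\rho=-\min f_M>0$. Then $\operatorname{vol}\mathcal E_M=\kappa_n\rho^{n/2}(\det M)^{-1/2}$. The Schur complement of $M$ in $Z(M)$ is $\min(1+4f_M)$, so

$$
\det Z(M)=(1-4\rho)\det M=\frac{\kappa_n^2\,\rho^n(1-4\rho)}{(\operatorname{vol}\mathcal E_M)^2}. \tag{13}
$$

Rescaling $M$ varies $\rho$ over all positive numbers and leaves $\mathcal E_M$ unchanged. The factor $\rho^n(1-4\rho)$ is largest at $\rho_0=n/(4n+4)$, where its value is $n^n\beta_n$ with

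$$
\beta_n=4^{-n}(n+1)^{-(n+1)} .
$$

Represent each ellipsoid by its unique matrix with $\rho=\rho_0$. The corresponding $Z(M)$ is positive definite. By (3), $\Psi$ maps $\mathcal Z(G)$ onto $\mathcal Z(B)$. It preserves $\det M$ and $\det Z(M)$, and so by (13) it preserves $\rho$ and $\operatorname{vol}\mathcal E_M$. This gives the asserted bijection. Maximizing (13) over the compact set $\mathcal Z(B)$ shows that the least volume is attained and that

$$
\delta(\overline G)=\kappa_n^2n^n\beta_n/\varepsilon(B)^2. \tag{14}
$$

Next we show that

$$
\delta(G)\,\delta(\overline G)=\beta_n. \tag{15}
$$

For $Y\in\mathcal Y(G)$ and $Z\in\mathcal Z(G)=\mathcal Y(\overline G)$, the eigenvalues of $JZJY$ are nonnegative and sum to $1$. The inequality of arithmetic and geometric means gives $\det Y\det Z\le\beta_n$.

Now let $Y$ maximize the determinant over $\mathcal Y(G)$. It is an interior point, so the gradient $Y^{-1}$ of $\log\det$ has constant inner product with the members of $\mathcal L(G)$. The constant is $Y^{-1}\bullet Y=n+1$. By (4), $Y^{-1}/(n+1)=JZJ$ for some $Z\in\mathcal Z(G)$, and this pair attains the bound. This proves (15).

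Equations (14) and (15) give $\varepsilon(B)^2=\kappa_n^2n^n\delta(G)$. Applying this also to $B'$ and using (15) once more yields the product formula. ■

### 4.4 Proofs of Theorems 3.6 and 3.7 and Corollary 3.8

**Proof of Theorem 3.6 :** For a fixed representation, the inequalities (10) over all unit vectors $c$ are equivalent to

$$
\Big\|u_0-2\sum_{i\in V}x_i\langle u_0,u_i\rangle\tilde u_i\Big\|\le1. \tag{16}
$$

Suppose first that $\langle u_0,u_i\rangle\ne0$ for all $i$. The vectors $q_0=u_0$ and $q_i=\langle u_0,u_i\rangle u_i$ have their Gram matrix in $\mathcal Y(\overline G)$, and $H(q_i)=H(u_i)$. By Theorem 3.2 and (7), inequality (16) reads $f_M(x)\le0$ for a positive semidefinite $M\in\mathcal M$. It is therefore valid for $\mathrm{GTH}(B)$. Validity for all representations follows by continuity in $u_0$.

Conversely, let $x\notin\mathrm{GTH}(B)$. By Theorem 2.1, $f_M(x)>0$ for some positive semidefinite $M\in\mathcal M$. After perturbing and scaling, we may assume that $M$ is positive definite and $Z(M)\succeq O$. The Gram vectors $q_i$ of $\Psi^{-1}(Z(M))$ are nonzero by (11). The vectors $u_i=q_i/\|q_i\|$ form an orthonormal representation with $q_i=\langle u_0,u_i\rangle u_i$, and it violates (16). ■

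**Proof of Theorem 3.7 :** If $g^2\le1+4f_M$, then $M\succeq O$, and Theorem 2.1 gives $|g|\le1$ on $\mathrm{GTH}(B)$.

Conversely, let $g(x)=\gamma^T\hat x$ satisfy $|g|\le1$ on $\mathrm{GTH}(B)$. We pass from vectors to projections, as is done for undirected graphs in [2]. Take $Y\in\mathcal Y(B)$ with Gram vectors $v_i$, and let $P_i$ be the orthogonal projection onto the space $K_i$ of Section 4.1. Then $P_iv_0=v_i$. The $K_i$ are nested along $\preceq$ and orthogonal along $E$. So for every unit vector $\psi$, the tuple $\psi,P_1\psi,\dots,P_n\psi$ satisfies (5). Consequently $(\langle\psi,P_i\psi\rangle)_{i\in V}\in\mathrm{GTH}(B)$.

The symmetric operator $\Gamma=\gamma_0I+\sum_{i\in V}\gamma_iP_i$ thus satisfies $|\langle\psi,\Gamma\psi\rangle|\le1$ for every unit $\psi$. Its norm is at most $1$, and therefore

$$
\gamma\gamma^T\bullet Y=\|\Gamma v_0\|^2\le1\qquad(Y\in\mathcal Y(B)).
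$$

Since $\mathcal Y(B)$ contains a positive definite matrix, strong semidefinite programming duality holds and the dual optimum is attained. By (4), there are $\lambda\le1$ and $M\in\mathcal M$ with $\gamma\gamma^T\preceq[\lambda+4f_M]$. Hence $g^2\le1+4f_M$. ■

**Proof of Corollary 3.8 :** We first determine the affine functions $p$ with values in $\{0,1\}$ at all solutions. Replacing $p$ by $1-p$ if necessary, assume that $p(0)=0$. By Lemma 4.4, the condition on $p$ is that $p^2-p=f_M$ for some $M\in\mathcal M$, that is, $(1-2p)^2=1+4f_M$. So these functions correspond to the members of $\mathcal Z(B)$ of rank one.

The members of $\mathcal Y(\overline G)$ of rank one are given by $q_i=q_0$ on a clique $C$ of $G$ and $q_i=0$ elsewhere. For these, (9) gives $m_i=(-1)^{|C\cap U(i)|}q_i$. By Theorem 3.2 and (7), the functions in question are exactly the $p_C$. Since $p_C^2-p_C=f_M$ with $M\succeq O$, we also have $0\le p_C\le1$ on $\mathrm{GTH}(B)$.

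Let $B$ be perfect, so that $\mathrm{GTH}(B)=\mathrm{GSTAB}(B)$. The affine functions $g$ with $|g|\le1$ at all solutions form a polytope. A vertex $g$ of this polytope takes the values $\pm1$ at $n+1$ affinely independent solutions. Choose $M$ as in Theorem 3.7. The positive semidefinite matrix $[1+4f_M-g^2]$ then has $n+1$ linearly independent vectors in its kernel, so it is zero. Thus $g^2=1$ at every solution, and $(1-g)/2$ equals $p_C$ or $1-p_C$ for some $C$.

Conversely, assume the stated property. After scaling, every valid inequality for $\mathrm{GSTAB}(B)$ has the form $p\ge0$ with $0\le p\le1$ at all solutions. Being a convex combination of the $p_C$ and $1-p_C$, the function $p$ is nonnegative on $\mathrm{GTH}(B)$. Hence $\mathrm{GTH}(B)=\mathrm{GSTAB}(B)$, and $B$ is perfect. ■

### 4.5 Proof of Theorem 3.9

*The lower bound.* Obtain $B_k$ from $B$ by moving every $(i,j)\in A$ with $j>k$ to $E$. Then $B_n=B$ and $B_0=G$.

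Let $v$ satisfy (5) for $B_{k-1}$, and put $p=\pi_kv_0$, with $\pi_k$ defined by the order $\prec$ of $B$. In $B_{k-1}$ we have $v_k\perp v_j$ for all $j\prec k$. Hence $p+v_k$ is the projection of $v_0$ onto $\operatorname{span}\{v_j\mid j\preceq k\}$.

In $B_k$, no edge $(k,l)$ remains in $A$. If $kl$ is an $E$-edge of $B_k$, then by transitivity so is $jl$ for every $j\prec k$, and thus $v_l\perp p$. It follows that replacing $v_k$ by either $p$ or $p+v_k$ gives a tuple satisfying (5) for $B_k$. The two resulting points of $\mathrm{GTH}(B_k)$ have $k$th coordinates $\|p\|^2$ and $\|p\|^2+\|v_k\|^2$, and their other coordinates are unchanged.

So every line parallel to the $k$th axis meets $\mathrm{GTH}(B_k)$ in a segment at least as long as its intersection with $\mathrm{GTH}(B_{k-1})$. Fubini's theorem gives the lower bound.

*The upper bound.* We use Stanley's map $\tau(x)_i=x_i-\max_{j\prec i}x_j$, where an empty maximum is $0$. It is a piecewise unitriangular bijection of $\mathbb R^V$, so it preserves volume. Let $x\in\mathrm{GTH}(B)$. Then $0\le x_i\le1$, and $x_j\le x_i$ for $j\prec i$. For $0<t\le1$, put

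$$
I_t=\Big\{i\ \Big|\ \max_{j\prec i}x_j<t\le x_i\Big\},
$$

and let $\chi_t$ be the incidence vector of $I_t$. Then $\tau(x)=\int_0^1\chi_t\,dt$.

The set $I_t$ is an antichain. Therefore, replacing the Gram vectors $v_i$ of $x$ by $0$ for $i\in V\setminus I_t$ gives a tuple satisfying (5) for $G$. Since $\mathrm{TH}(G)$ is down-monotone, $t\chi_t\in\mathrm{TH}(G)$. Also $\chi_t/n\in\mathrm{TH}(G)$, as a convex combination of $0$ and unit vectors. By convexity,

$$
\tau(x)\in\Big(\int_0^1\min\{n,1/t\}\,dt\Big)\mathrm{TH}(G)=(1+\ln n)\,\mathrm{TH}(G).
$$

*Strictness.* Let $n=7$, $D=\emptyset$, and

$$
A=\{(1,7),(2,7)\},\qquad E=\{13,14,23,24,37,47,25,45,16,36,56\}.
$$

Only the vertex 7 carries both signs, and $13,14,23,24\in E$, so $B$ is closed. Put $y=(\frac14,\frac14,\frac14,\frac14,\frac12,\frac14)$.

The solutions $\{1,2,7\},\{4,6\},\{3,5\},\{5\}$ average to $(y,\frac14)$. The solutions $\{2,6,7\},\{3,4\},\{1,5,7\},\{5,7\}$ average to $(y,\frac34)$. So the chord of $\mathrm{GTH}(B)$ over $y$ has length at least $\frac12$.

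On the other hand, $(y,\frac12)\notin\mathrm{TH}(G)$. To see this, suppose that it has Gram vectors $v_i$. For a clique $C$, (5) gives
$$\Big\|v_0-\sum_{i\in C}v_i\Big\|^2=1-\sum_{i\in C}x_i.$$
The right side vanishes for the cliques $\{2,4,7\}$, $\{1,4,7\}$, $\{2,3,7\}$ and $\{2,4,5\}$. Hence $v_1=v_2$, $v_3=v_4$ and $v_0=v_1+v_3+v_5$. The vertex 6 is adjacent to 1, 3 and 5, so $x_6=\langle v_0,v_6\rangle=0$, a contradiction.

Translate each chord of $\mathrm{GTH}(B)$ parallel to the seventh axis so that it starts on $x_7=0$. The resulting set is convex and has the same volume as $\mathrm{GTH}(B)$. Since $B_6=G$, it contains the convex body $\mathrm{TH}(G)$ by the argument for the lower bound. It also contains the point $(y,\frac12)$ outside that body, so its volume is strictly larger. ■

## 5 Conclusions

For a closed bidirected graph, the underlying graph determines both spectrahedra of the relaxation up to transfers, and the second of them is a nonlinear copy of $\mathcal Y(\overline G)$. The transfers do not preserve linear objective functions, so they do not reduce optimization over $\mathrm{GTH}(B)$ to optimization over $\mathrm{TH}(G)$.

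Transitivity cannot be omitted from Theorem 3.1. Consider the constraints $x_1\le x_2$ and $x_2+x_3\le1$, with no edge $13$. Maximizing $\det Y$ over $Y_{13}$ leaves $x_1(x_2-x_1)x_3(1-x_2-x_3)$, whose maximum on the feasible region is $1/256$. For the underlying path, the maximum determinant is $27/4096$.

We do not know whether the factor $1+\ln n$ in Theorem 3.9 can be replaced by an absolute constant.
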